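\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}

\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\db}{\bar\partial}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{rmrk}[lemma]{Remark}

\title{Optimal Interior Regularity for Homogenized\\
Low-Cost Problems with Positive Controls in the Plane}
\author{Claude}
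\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the optimal control of the problem obtained by
homogenizing a low-cost problem with a Dirichlet-type cost and non-negative
controls. Its optimality system is an obstacle problem which, in general, has
no maximum principle. In any dimension, for a $C^3$ domain, $C^2$ homogenized
coefficients and an $L^2$ source, the control is shown to be in $L^2$. The main
result is for the plane and constant homogenized coefficients, however
anisotropic. If the source is H\"older continuous, the control is locally
bounded and the adjoint state is locally $C^{1,1}$. If the source is in $L^q$,
$2<q<\infty$, the control is locally in $L^q$. The proof rests on a new
monotonicity formula. It also shows that compactly supported equilibrium
measures of the dislocation kernel $-\log|x|+\alpha x_1^2/|x|^2$, with any
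$C^{2,\sigma}$ confinement, have bounded density in the whole range
$|\alpha|<1$. This range is sharp.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded domain and let $Y=(0,1)^n$. Let
$A$ and $B$ be bounded, measurable, uniformly elliptic, $Y$-periodic matrix
fields, with $B$ symmetric. We write $U$ for the cone of non-negative functions
in $L^2(\Omega)$. For $f\in L^2(\Omega)$, $\ve>0$ and $N>0$, let $\theta_\ve^*$
be the minimizer over $U$ of
\begin{equation}\label{eq:cost}
J_\ve(\theta)=\frac12\int_\Omega B\left(\frac x\ve\right)\nabla u_\ve\cdot
\nabla u_\ve\,dx+\frac N2\|\theta\|_2^2,
\end{equation}
where the state $u_\ve\in H^1_0(\Omega)$ solves
$-\dv(A(x/\ve)\nabla u_\ve)=f+\theta$.

For fixed $N$, the limit $\ve\to0$ was found in \cite{KV,KS1}. It involves the
homogenized matrix $A_0$ and a second matrix $B^\sharp$, which replaces $B$.
Problems in which $N$ tends to zero go back to J.-L.~Lions \cite{Lions}, and
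their homogenization was taken up in \cite{KS2,KM,MN}. For $N=\ve$, Mahadevan
and Muthukumar \cite{MM} proved, for any closed convex set of controls, that
$\theta^*_\ve$ converges weakly in $H^{-1}(\Omega)$ to the minimizer $\theta^*$
of
\begin{equation}\label{eq:limit}
J_0(\theta)=\frac12\int_\Omega B^\sharp\nabla u\cdot\nabla u\,dx,\qquad
-\dv(A_0\nabla u)=f+\theta,\quad u\in H^1_0(\Omega),
\end{equation}
over the closure $\overline U$ of $U$ in $H^{-1}(\Omega)$. The cost of the
control has disappeared from \eqref{eq:limit}, so that $\theta^*$ is, \emph{a
priori}, only a measure. The regularity of $\theta^*$, and in particular its
membership of $L^2(\Omega)$, is the first question in the conclusion of
\cite{MM}. This is the question studied here.

The adjoint state $p^*$ of \eqref{eq:limit} solves an obstacle problem for an
operator with symbol
\[
\frac{(A_0\xi\cdot\xi)^2}{B^\sharp\xi\cdot\xi},
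\]
and $\theta^*$ is the reaction of the obstacle. If the two quadratic forms are
proportional, this is the classical obstacle problem. Its $W^{2,q}$ theory
\cite{BS} and its optimal $C^{1,1}$ regularity \cite{Frehse} come from the
maximum principle. In all other cases the operator is non-local and of order
two, and the maximum principle is lost.

The same difficulty is met in the study of edge dislocations. In the plane, and
after a linear change of variables, the fundamental solution of the above
operator is a multiple of
\begin{equation}\label{eq:kernel}
W_\alpha(x)=-\log|x|+\alpha\frac{x_1^2}{|x|^2},\qquad |\alpha|<1.
\end{equation}
With a quadratic confinement, the equilibrium measure of $W_\alpha$ is uniform
on an ellipse \cite{CMMRSV}, while for $\alpha=1$ it is concentrated on a
segment \cite{MRS}. These explicit solutions have been extended to many kernels
(cf.\ \cite{CS} and the survey \cite{Mora}). For general confinements $V$,
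Bullion-Gauthier and Xiao \cite{BX} recently obtained $L^2$ densities for a
large class of anisotropic kernels. They ask whether $V\in W^{2,q}_{\rm loc}$
gives a density in $L^q$.

We first show (cf.\ \S\ref{sec:l2}) that $\theta^*\in L^2(\Omega)$ in every
dimension when $\partial\Omega$ is of class $C^3$. It follows that, for
$N=\ve$, the controls $\theta^*_\ve$ are bounded in $L^2(\Omega)$. Our main
result (Theorem~\ref{thm:control}) is the optimal interior regularity for $n=2$
and arbitrary constant matrices $A_0$, $B^\sharp$. For $0<\sigma<1$ and
$2<q<\infty$,
\[
f\in C^{0,\sigma}_{\rm loc}\ \Longrightarrow\
\theta^*\in L^\infty_{\rm loc},\ p^*\in C^{1,1}_{\rm loc};
\qquad\qquad
f\in L^q_{\rm loc}\ \Longrightarrow\ \theta^*\in L^q_{\rm loc}.
\]
The corresponding statements hold for compactly supported equilibrium measures
of \eqref{eq:kernel} (Theorem~\ref{thm:measure}). This answers the question of
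\cite{BX} for these kernels and $2<q<\infty$.

The proof is not perturbative. Around a contact point, we build a differential
form out of the gradients of the state and the adjoint state. Its exterior
derivative is positive, up to an integrable error, and the ratio which governs
this positivity is $|\alpha|$. Its integral over circles is therefore almost
monotone in the radius, and an isoperimetric inequality turns this into a bound
for the control. The form has singularities, at the zeros of a nearly
holomorphic function, but the argument principle confines their effect to a
bounded number of scales.

Several ingredients have a history. The use of the reduced Beltrami equation in
Lemma~\ref{lm:qc} follows \cite{AN,IKO} and \cite[Chapter 6]{AIM}. The
holomorphic function of \S\ref{sec:bounded} is a Goursat function; for the
Laplacian it gives the Schwarz function of the free boundary \cite{Sakai}. The
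scheme of \S\ref{sec:mono} is modelled on Weiss's treatment of the obstacle
problem \cite{Weiss}, and on the action estimate for pseudoholomorphic curves
\cite[Chapter 4]{MS}.

The contents of the sections are these. Known results are collected in
\S\ref{sec:prem}, and the $L^2$ theory is in \S\ref{sec:l2}. In
\S\ref{sec:plane} the planar problem is written in complex form. The
monotonicity formula is proved in \S\ref{sec:mono} and the main result in
\S\ref{sec:bounded}. Equilibrium measures are treated in \S\ref{sec:meas}.

\section{Preliminaries}\label{sec:prem}

We write $D_r(z)$ for the disc of centre $z$ and radius $r$, and $D_r=D_r(0)$.
The notation $a\simeq b$ means that $a/b$ lies between two positive constants.
We often use that the gradient of a Sobolev function vanishes a.e.\ on each of
its level sets.

\subsection{The limit problem}

Let $P(y)$ have columns $e_i+\nabla\chi_i$, where $\chi_i$ is $Y$-periodic and
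$\dv(APe_i)=0$. Then
\[
A_0=\int_YAP\,dy,\qquad B^\sharp=\int_YP^tBP\,dy.
\]
Every pair of constant elliptic matrices, the second symmetric, arises in this
way. Set $\cL=-\dv(A_0\nabla\cdot)$ and $\cM=-\dv(B^\sharp\nabla\cdot)$, as maps
from $H^1_0(\Omega)$ to $H^{-1}(\Omega)$, and $S_0=(\cL^t)^{-1}\cM\cL^{-1}$. Then
$\langle g,S_0g\rangle^{1/2}$ is an equivalent Hilbert norm on $H^{-1}(\Omega)$,
and $\theta^*$ is the projection of $-f$ on the cone $\overline U$ for this norm.
Hence $\theta^*$ depends continuously on $f$ in $H^{-1}(\Omega)$, and
\begin{equation}\label{eq:opt}
\cL u^*=f+\theta^*,\qquad \cL^tp^*=\cM u^*,\qquad
\theta^*\ge0,\quad p^*\ge0,\quad\langle\theta^*,p^*\rangle=0.
\end{equation}

Define $S_\ve$ like $S_0$, with $A(x/\ve)$ and $B(x/\ve)$ in place of $A_0$ and
$B^\sharp$. The state and a small fixed multiple of the adjoint state solve a
periodic system which satisfies the Legendre condition. Its homogenized system
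is the one with coefficients $A_0$, $B^\sharp$ \cite{KV,KS1}. The $L^2$ error
estimate for such systems (\cite[Chapter 3]{Shen}; see also \cite{Suslina})
therefore takes the following form.

\begin{thm}\label{thm:rate}
If $\partial\Omega$ is of class $C^{1,1}$, then
$\|S_\ve g-S_0g\|_2\le C\ve\|g\|_2$ for all $g\in L^2(\Omega)$.\qed
\end{thm}

\subsection{Quasiconformal mappings}\label{sec:qc}

The facts in this subsection can be found in \cite[Chapters 3--5]{AIM}. The
Cauchy transform $\cC g=(\pi z)^{-1}*g$ satisfies $(\cC g)_{\bar z}=g$. If
$g\in C^{0,\sigma}$ has compact support, then $\cC g\in C^{1,\sigma}$. The map
$g\mapsto(\cC g)_z$ is an isometry of $L^2(\C)$, and its norm on $L^q(\C)$ tends
to $1$ as $q\to2$. Given $\alpha\in[0,1)$, we fix $q_0>2$ such that $\alpha$
times this norm is less than $1$ for $2\le q\le q_0$. The Stoilow factorization,
quasisymmetry and higher integrability give the next result.

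\begin{thm}\label{thm:qc}
Let $\Phi\in H^1_{\rm loc}(\C)$ satisfy $|\Phi_{\bar z}|\le\alpha|\Phi_z|$ a.e.,
and let $\Phi(z)/z$ have a finite non-zero limit at infinity. Then $\Phi$ is a
homeomorphism of $\C$. If $\Phi(0)=0$, then
$\|\Phi\|_{W^{1,q_0}(D_{20})}\le C(\alpha)\min_{|z|=1}|\Phi(z)|$.\qed
\end{thm}

\subsection{A real variable lemma}

Let $[m]_D$ be the root mean square of $m$ over a disc $D$. The following
criterion originates in \cite{CP} and is a special case of
\cite[Theorem 4.2.3]{Shen}.

\begin{lemma}\label{lm:real}
Given $2<q<\infty$ and $C_0>0$, there is $\delta_0>0$ with the following
property. Let $O\subset\R^2$ be open, $m\in L^2_{\rm loc}(O)$ and
$k\in L^q_{\rm loc}(O)$. Suppose that, for each disc $D$ with $4D\Subset O$, one
can write $m=m_1+m_2$ on $2D$ with
\[
\|m_1\|_{L^\infty(2D)}\le C_0[m]_{4D},\qquad
[m_2]_{2D}\le\delta_0[m]_{4D}+[k]_{4D}.
\]
Then $m\in L^q_{\rm loc}(O)$.\qed
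\end{lemma}

\section{Square integrable controls}\label{sec:l2}

In the next theorem the dimension is arbitrary, and the uniformly elliptic
matrices $A_0$ and $B^\sharp$ may depend on $x$, as they do in \cite{MM}.

\begin{thm}\label{thm:l2}
Let $\partial\Omega$ be of class $C^3$ and let
$A_0,B^\sharp\in C^2(\overline\Omega)$. Then $\theta^*\in L^2(\Omega)$ and
$\|\theta^*\|_2\le C\|f\|_2$.
\end{thm}

\begin{proof}
By continuous dependence, we may take $f$ smooth. For $\delta>0$, let $\theta$
minimize $J_0+\frac\delta2\|\cdot\|_2^2$ over $U$. Then
\[
\cL u=f+\theta,\qquad\cL^tp=\cM u,\qquad\theta=\max(-p,0)/\delta.
\]
Thus $\theta\in H^1_0(\Omega)$ and $u,p\in H^3(\Omega)\cap H^1_0(\Omega)$.
Comparison with the zero control gives $\|u\|_{H^1}+\|p\|_{H^1}\le C\|f\|_2$.

Let $X$ be a $C^2$ vector field tangent to $\partial\Omega$. Then
$Xu,Xp\in H^1_0(\Omega)$. The commutators of $X$ with $\cL$, $\cL^t$ and $\cM$
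map $H^1$ into $H^{-1}$, so that
\[
\cL Xu=X\theta+r_1,\qquad\cL^tXp=\cM Xu+r_2,\qquad\|r_i\|_{H^{-1}}\le C\|f\|_2.
\]
The second equation gives $\|Xp\|_{H^1}\le C(\|Xu\|_{H^1}+\|f\|_2)$. The two
together give
\[
\langle\cM Xu,Xu\rangle=\int_\Omega X\theta\,Xp\,dx+\langle r_1,Xp\rangle
-\langle r_2,Xu\rangle.
\]
Since $X\theta\,Xp\le0$, we get $\|Xu\|_{H^1}+\|Xp\|_{H^1}\le C\|f\|_2$.

Let $\nu$ be a $C^2$ extension of the unit normal and let
$\partial_\nu=\nu\cdot\nabla$. We apply the last estimate to the fields
$\partial_j-\nu_j\partial_\nu$. For $w=u$ and for $w=p$, it shows that
$D^2w-(\partial_\nu^2w)\,\nu\otimes\nu$ is bounded by $C\|f\|_2$ in $L^2$. Choose
a function $k\simeq1$ with $A_0\nu\cdot\nu=k\,B^\sharp\nu\cdot\nu$. Then
$\|\cL u-k\cM u\|_2\le C\|f\|_2$, that is,
\[
\theta=k\,\cL^tp+r_3,\qquad\|r_3\|_2\le C\|f\|_2.
\]
We multiply by $\theta/k$ and use
$\int\theta\,\cL^tp=\int A_0\nabla\theta\cdot\nabla p\le0$. This gives
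$\|\theta\|_2\le C\|f\|_2$, uniformly in $\delta$. Any weak limit as $\delta\to0$
minimizes $J_0$ over $U$, hence over $\overline U$, and so equals $\theta^*$.
\end{proof}

\begin{cor}
For the periodic problem \eqref{eq:cost} on a $C^3$ domain,
\[
\|\theta^*_\ve-\theta^*\|_{H^{-1}}^2+N\|\theta^*_\ve-\theta^*\|_2^2
\le C\left(N+\frac{\ve^2}N\right)\|f\|_2^2.
\]
In particular, for $N=\ve$ the optimal controls are bounded in $L^2(\Omega)$ and
converge in $H^{-1}(\Omega)$ at the rate $\ve^{1/2}$.
\end{cor}

\begin{proof}
Let $d=\theta^*_\ve-\theta^*$. By Theorem~\ref{thm:l2}, $\theta^*$ is admissible
for \eqref{eq:cost}. Adding the two variational inequalities, we find
\[
\langle d,S_\ve d\rangle+N\|d\|_2^2\le
-\int_\Omega\left[(S_\ve-S_0)(f+\theta^*)+N\theta^*\right]d\,dx.
\]
The right side is at most $C(\ve+N)\|f\|_2\|d\|_2$, by Theorems~\ref{thm:rate}
and~\ref{thm:l2}.
\end{proof}

\section{The planar problem}\label{sec:plane}

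From now on $n=2$, $0\le\alpha<1$ and $B_\alpha=\diag(1-\alpha,1+\alpha)$. Both
of our applications lead to the following local problem. In an open set
$O\subset\R^2=\C$, we are given $f\in L^2_{\rm loc}$ and $v,p\in H^1_{\rm loc}$
such that
\begin{equation}\label{eq:local}
\left\{\begin{array}{l}
-\Delta v=\theta,\qquad\Delta p=\dv(B_\alpha\nabla v)+f,\\[1mm]
\theta\ge0,\qquad p\ge0,\qquad\langle\theta,\eta p\rangle=0\quad
\forall\eta\in C^\infty_c(O).
\end{array}\right.
\end{equation}

\begin{lemma}\label{lm:h2}
If \eqref{eq:local} holds, then $v,p\in H^2_{\rm loc}(O)$.
\end{lemma}

\begin{proof}
Let $\delta$ denote a difference quotient and let $\eta\in C_c^\infty(O)$. The
second line of \eqref{eq:local} gives
$\langle\delta\theta,\eta^2\delta p\rangle\le0$. With
$a=\|\eta\nabla\delta v\|_2$ and $b=\|\eta\nabla\delta p\|_2$, this implies
$\int\eta^2\nabla\delta v\cdot\nabla\delta p\le Ca$. Testing the equation for
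$\delta p$ with $\eta^2\delta p$ gives $b\le C(1+a)$. Testing it with
$\eta^2\delta v$ then gives $(1-\alpha)a^2\le C(1+a+b)$. So $a$ and $b$ are
bounded independently of the step.
\end{proof}

Put $F=-4\alpha v_z$ and write $p$ in place of $4p$. Then \eqref{eq:local} becomes
\begin{equation}\label{eq:M}
F_{\bar z}=\alpha\theta,\qquad p_{z\bar z}+\theta=\re F_z+f,\qquad
\theta\ge0,\quad p\ge0,\quad p\,\theta=0,
\end{equation}
with $F\in H^1_{\rm loc}$, $p\in H^2_{\rm loc}$ and $\theta\in L^2_{\rm loc}$. Let
$\Lambda=\{p=0\}$ be the contact set and let $\cP=\{p>0\}$. The function $F$ is
holomorphic in the open set $\cP$, where we write $F'=F_z$. Since $D^2p=0$ a.e.\
on $\Lambda$,
\begin{equation}\label{eq:split}
\theta=(\re F_z+f)1_\Lambda,\qquad p_{z\bar z}=(\re F_z+f)1_{\cP}.
\end{equation}
The central estimate of the paper is the following.

\begin{thm}\label{thm:main}
Let $(F,p,\theta)$ solve \eqref{eq:M} in $D_1$, with $F\in H^1(D_1)$ and
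$f\in C^{0,\sigma}(D_1)$, $0<\sigma<1$. Then $p\in C^{1,1}(D_{1/4})$ and
\[
\|\theta\|_{L^\infty(D_{1/4})}+\|\re F_z\|_{L^\infty(D_{1/4})}\le
C(\alpha,\sigma)\left(\|F\|_{H^1(D_1)}+\|f\|_{C^{0,\sigma}(D_1)}\right).
\]
\end{thm}

Its proof is completed in \S\ref{sec:bounded}. By homogeneity, we assume that
the sum of norms on the right is at most $1$. Constants depend only on $\alpha$
and $\sigma$, unless we say otherwise.

\begin{lemma}\label{lm:qc}
There is a map $\tilde F:\C\to\C$ such that $\tilde F-F$ is holomorphic in
$D_{3/4}$, $|F|+|\tilde F|\le C$ there, and:
\begin{enumerate}[(i)]
\item for each $s\in\R$, the map $\tilde F(z)-isz$ satisfies the hypotheses of
Theorem~\ref{thm:qc};
\item $\displaystyle\re\frac{\tilde F(z)-\tilde F(z')}{z-z'}>0$ whenever
$z\ne z'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\eta\in C_c^\infty(D_1)$, \eqref{eq:split} shows that
$(\eta F)_{\bar z}-\alpha1_\Lambda\re(\eta F)_z$ is bounded in $L^{q_0}$. A
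Neumann series gives a bound for $\eta F$ in $W^{1,q_0}$. So $F$ is locally
H\"older continuous, with bounds. Now fix $\eta$ with $0\le\eta\le1$ and $\eta=1$
on $D_{3/4}$, and set
\[
\tilde F=\alpha\,\cC(\eta\theta)+bz=\eta F-\cC(\eta_{\bar z}F)+bz.
\]
Then $\re\tilde F_z\ge\eta\re F_z-C+b$. Choose $b=C+1$. By \eqref{eq:split},
$0\le\tilde F_{\bar z}\le\alpha\re\tilde F_z$ a.e.\ on $\Lambda$, and
$\tilde F_{\bar z}=0$ elsewhere. This proves (i). Since every map $\tilde F-isz$
is injective, the real part in (ii) never vanishes. The set of pairs $z\neq z'$
is connected and the real part tends to $b$ as $z\to\infty$. This proves (ii).
\end{proof}

We replace $F$ by $\tilde F$ and $f$ by $f-\re(\tilde F-F)_z$, which preserves
\eqref{eq:M} in $D_{3/4}$. Take any contact point in $D_{1/2}$. We move it to the
origin, dilate by a fixed factor and divide the solution by a fixed constant.
Then we subtract $F(0)$ from $F$, and transfer the constant $f_0=f(0)$ from $f$
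to $F$ by adding $f_0z$ to $F$. We arrive at the following \emph{normalized
situation}:
\begin{quote}
\eqref{eq:M} holds in $D_1$; $\ p(0)=F(0)=f(0)=0$; $\ |F|\le1$ and
$[f]_{C^{0,\sigma}}\le1$ in $D_1$; and $F-f_0z$ has properties (i) and (ii), where
$|f_0|\le1$.
\end{quote}
In this situation we define
\[
\zeta(z)=\frac{F(z)}z,\qquad\mu=\re\zeta,\qquad
\bar\mu(r)=\frac1{2\pi}\int_0^{2\pi}\mu(re^{i\varphi})\,d\varphi.
\]
By (ii), $\mu>-1$, and $\re F'\ge-1$ in $\cP$. Our task is to bound $\bar\mu(r)$
from above as $r\to0$. We call $r$ a \emph{contact radius} if the circle $|z|=r$
meets $\Lambda$.

\begin{lemma}\label{lm:scale}
Let $|z_1|=r\le10^{-2}$ and $\mu_1=\mu(z_1)+2$.
\begin{enumerate}[(a)]
\item The rescaled functions
\[
\hat F(z)=\frac{F(rz)-i\im\zeta(z_1)\,rz}{r\mu_1},\qquad
\hat p(z)=\frac{p(rz)}{r^2\mu_1}
\]
satisfy $\|\hat F\|_{W^{1,q_0}(D_{20})}+\|\hat p\|_{W^{2,q_0}(D_{10})}\le C$.
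\item $\mu+2\simeq\mu_1$ on $\{r/10\le|z|\le10r\}$.
\item $\bar\mu$ is constant on every interval without contact radii.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $F(z)-(f_0+i\im\zeta(z_1))z$ has modulus $r(\mu(z_1)-f_0)\le r\mu_1$ at
$z_1$. So Theorem~\ref{thm:qc} gives the bound for $\hat F$, in fact for every
$z_1\ne0$. It implies $\mu(z)+2\le C\mu_1$ on the annulus in (b), and (b) follows
by exchanging $z$ and $z_1$. By \eqref{eq:split}, $\Delta\hat p$ is bounded in
$L^{q_0}(D_{20})$. As $\hat p\ge0$ and $\hat p(0)=0$, Harnack's inequality and the
Calder\'on--Zygmund estimate complete (a). Finally, $\zeta$ is holomorphic on an
annulus that misses $\Lambda$, which gives (c).
\end{proof}

In particular $p$ is of class $C^1$, and $\nabla p=0$ on $\Lambda$.

\section{A monotonicity formula}\label{sec:mono}

We stay in the normalized situation, and work on an annulus in $D_{1/100}$ on
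which $\mu\ge3$. Write $z=e^{t+i\varphi}$, $\partial=z\partial_z$ and
$\db=\bar z\partial_{\bar z}$. Set
\[
\omega=-\frac{\bar z}z,\qquad T=\zeta_t=\partial\zeta+\db\zeta,\qquad
g=\omega+\frac{p_z}{\mu z}.
\]
Thus $T$ measures how far $F$ is from being homogeneous of degree one, and
$g=\omega$ on $\Lambda$. By Lemma~\ref{lm:scale}, $|g|\le C$. Moreover $\nabla g$
and $\nabla\zeta/\mu$, computed in the variables $(t,\varphi)$, are bounded in
$L^{q_0}$ on each band of unit length in $t$.

We have $\db\zeta=-\alpha\theta\omega$ and $F_z=\zeta+\partial\zeta$. Hence
\eqref{eq:split} gives
\begin{equation}\label{eq:theta}
(1-\alpha\re\omega)\,\theta=\mu+\re T+f\qquad\text{a.e.\ on }\Lambda.
\end{equation}
In $\cP$ we have $T=\partial\zeta=F'-\zeta$, and $T+2\mu=F'+\bar\zeta$ has real
part at least $\mu-1\ge2\mu/3$. There we define
\[
G=\frac{2p_z-\bar zF'-\bar F}z,\qquad h=\frac G{T+2\mu},\qquad E=\frac TG.
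\]
From \eqref{eq:M} and the definitions,
\begin{equation}\label{eq:G}
G_{\bar z}=\frac{2f}z,\qquad h-\omega=\frac{2\mu}{T+2\mu}(g-\omega),\qquad
h-g=-\frac T{T+2\mu}(g-\omega).
\end{equation}
We put $h=\omega$ on $\Lambda$. Then $|h-\omega|\le3|g-\omega|$, and $h$ is
continuous.

\begin{prop}\label{prop:mono}
Let $0<a<b\le10^{-2}$ and $c_0>0$. Suppose that $\mu\ge3$ on $\{a\le|z|\le b\}$,
and that at the points of $\cP$ in this annulus
\begin{equation}\label{eq:good}
|h|\ge c_0,\qquad\alpha|E|\le1-c_0.
\end{equation}
Then $\bar\mu(a)\simeq\bar\mu(b)$, with constants depending only on $\alpha$,
$\sigma$ and $c_0$.
\end{prop}

For the rest of this section these hypotheses are in force, and constants may
depend on $c_0$. For a small constant $\kappa>0$, consider
\[
\beta=\frac1\mu\im\left[\left(\frac\alpha h-1\right)d\zeta\right],\qquad
\cA(t)=\int_{|z|=e^t}\left[\beta+\kappa\im(\bar g\,dg)\right],
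\]
and
\[
\cD(t)=\int_{|z|=e^t}\left(\frac{|T|^2}{\mu^2}+1_{\cP}|g_\varphi|^2\right)
d\varphi+e^{2\sigma t}.
\]

\begin{lemma}[Monotonicity]\label{lm:mono}
If $\kappa$ is small enough, $\cA$ agrees a.e.\ with an absolutely continuous
function, and $\cA'\ge c\,\cD-Ce^{2\sigma t}$ with $c=c(\kappa)>0$.
\end{lemma}

\begin{proof}
We identify a two-form with its density with respect to $dt\wedge d\varphi$. For
complex functions $\Phi,\Psi\in H^1$,
\begin{equation}\label{eq:d}
d\im(\Phi\,d\Psi)=2\re(\db\Phi\,\partial\Psi-\partial\Phi\,\db\Psi).
\end{equation}

\emph{Step 1: the contact set.} Let
$\beta_0=\mu^{-1}\im[(\alpha\bar\omega-1)d\zeta]$. This form is defined on the
whole annulus and equals $\beta$ on $\Lambda$. We have
$\partial\bar\omega=-\db\bar\omega=\bar\omega$ and
\[
2(\db\mu\,\partial\zeta-\partial\mu\,\db\zeta)=|\partial\zeta|^2-|\db\zeta|^2
=|T|^2+2\alpha\theta\re(\bar\omega T).
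\]
Hence \eqref{eq:d} gives
\[
\mu^2d\beta_0=(1-\alpha\re\omega)\left(|T|^2+2\alpha\theta\re(\bar\omega T)\right)
-2\alpha\mu\re(\bar\omega T).
\]
On $\Lambda$ the last term is cancelled, thanks to \eqref{eq:theta}. Using also
$2\re(\bar\omega T)\re T=\re(\bar\omega T^2)+|T|^2\re\omega$, we obtain, a.e.\ on
$\Lambda$,
\begin{equation}\label{eq:onL}
\mu^2d\beta_0=|T|^2+\alpha\re(\bar\omega T^2)+2\alpha f\re(\bar\omega T)
\ge(1-\alpha)|T|^2-2|f||T|.
\end{equation}

\emph{Step 2: the positivity set.} In $\cP$ the form $\beta$ is of class $C^1$,
and $\beta=\im(\Phi\,d\zeta)$ with
\[
\Phi=\frac{2\alpha}G-\frac1\mu\left(1-\frac{\alpha T}G\right).
\]
Here $\zeta$ and $T$ are holomorphic, $\db\mu=\bar T/2$ and $\db G=-2\omega f$.
Therefore
\[
\db\Phi=(1-\alpha E)\frac{\bar T}{2\mu^2}+\frac{2\alpha\omega f}{\mu hG}.
\]
Since $|G|\ge2c_0\mu/3$, \eqref{eq:d} and \eqref{eq:good} give
\begin{equation}\label{eq:onP}
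\mu^2d\beta\ge(1-\alpha\re E)|T|^2-C|f||T|\ge c_0|T|^2-C|f||T|
\qquad\text{in }\cP.
\end{equation}

\emph{Step 3: the free boundary.} We show that $d\beta$ has no singular part; no
regularity of $\partial\Lambda$ is needed. The form $\gamma=\beta-\beta_0$
vanishes on $\Lambda$ and is $C^1$ in $\cP$. By the formulae above, its classical
derivative $d\gamma$ is integrable on $\cP$. By \eqref{eq:G},
$|\gamma|\le C'|\nabla p||\nabla\zeta|$, where $C'$ may depend on the annulus.
Let $\eta_k=\min\{1,(k|\nabla p|-1)^+\}$. This function vanishes near $\Lambda$,
so that $d(\eta_k\gamma)=\eta_k\,d\gamma+d\eta_k\wedge\gamma$ as distributions.
Moreover,
\[
|d\eta_k\wedge\gamma|\le2C'|D^2p||\nabla\zeta|\,1_{\{0<|\nabla p|\le2/k\}}
\longrightarrow0\qquad\text{in }L^1.
\]
On $\cP\cap\{\nabla p=0\}$ we have $\gamma=0$, hence $d\gamma=0$ a.e. Letting
$k\to\infty$, the distributional derivative of $\gamma$ is $1_{\cP}\,d\gamma$.
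Thus $d\beta\in L^1$, and \eqref{eq:onL} and \eqref{eq:onP} yield
\begin{equation}\label{eq:dbeta}
d\beta\ge c\,|T|^2/\mu^2-Cf^2.
\end{equation}

\emph{Step 4: the term in $g$.} By \eqref{eq:d},
$d\im(\bar g\,dg)=2|\partial g|^2-2|\db g|^2$. This vanishes a.e.\ on $\Lambda$,
where $g=\omega$. In $\cP$ it is at least $|g_\varphi|^2-4|\db g|^2$, and
$p_{z\bar z}=\mu+\re T+f$ gives
\[
\db g=-\frac{\omega T+g\bar T}{2\mu}-\frac{\omega f}\mu.
\]
For small $\kappa$ the negative term is absorbed by \eqref{eq:dbeta}. Since
$|f|\le e^{\sigma t}$, the lemma follows from Stokes' theorem.
\end{proof}

We fix such a $\kappa$, with the further property that
$\lambda=2\pi\left(\kappa+\sqrt{1-\alpha^2}-1\right)$ is not zero.

\begin{lemma}[Isoperimetric inequality]\label{lm:iso}
For a.e.\ $t$, we have $\dist(\cA(t),\lambda\mathbb Z)\le C\,\cD(t)$.
\end{lemma}

\begin{proof}
We may assume that $\cD=\cD(t)$ is small, and that $\zeta$ and $g$ are absolutely
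continuous on the circle $|z|=e^t$. All values of $\mu$ on the circle are
comparable. In $\cP$ we have $\zeta_\varphi=iT$ and, by \eqref{eq:G},
$|h-g|\le C|T|/\mu$.

Suppose first that the circle misses $\Lambda$. The oscillations of $g$ and
$\log\mu$ are then $O(\sqrt\cD)$. Choose a point at which $|T|/\mu\le\sqrt\cD$,
and freeze the coefficients of $d\zeta$ and $dg$ in $\cA$ at that point. The
frozen forms have integral zero. Since $|h|\ge c_0$, freezing changes $1/h$ by at
most $C(|T|/\mu+\sqrt\cD)$. Hence $|\cA|\le C\cD$.

Suppose now that the circle meets $\Lambda$. The function $|g|-1$ vanishes on
$\Lambda$, and its derivative is bounded by $1_{\cP}|g_\varphi|$. So
$|g|=1+O(\sqrt\cD)$, and we can write $g=|g|e^{i\psi}$, where $\psi$ increases by
$2\pi k$ around the circle, $k\in\mathbb Z$. Replacing $g$ and $h$ by $e^{i\psi}$
changes nothing on $\Lambda$, and changes the integral over $\cP$ by $O(\cD)$.
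Thus
\[
\cA=\oint\beta_1+2\pi k\kappa+O(\cD),\qquad
\beta_1=\frac1\mu\im\left[(\alpha e^{-i\psi}-1)\,d\zeta\right].
\]
Introduce $\nu=\mu/(1-\alpha\cos\psi)$ and $Z=\zeta+\alpha\nu e^{i\psi}$, so that
$\re Z=\nu$. Substituting
$d\zeta=(1-\alpha e^{i\psi})\,d\nu+i\,d\im Z-i\alpha\nu e^{i\psi}d\psi$, we find
\[
\beta_1=-\frac{d\im Z}\nu+\alpha\,\frac{\cos\psi-\alpha}{1-\alpha\cos\psi}\,d\psi.
\]
The last term has integral $2\pi k(\sqrt{1-\alpha^2}-1)$. To estimate the other
term, note that
\[
Z_\varphi-\alpha e^{i\psi}\re Z_\varphi
=\zeta_\varphi+i\alpha\nu e^{i\psi}\psi_\varphi.
\]
The left side has modulus at least $(1-\alpha)|Z_\varphi|$. In $\cP$ the right
side is $O(|T|+\mu|g_\varphi|)$. Almost everywhere on $\Lambda$ we have
$\psi_\varphi=-2$ and $\zeta_\varphi=iT+2i\alpha\theta\omega$. There the right
side is $iT+2i\alpha\omega(\theta-\nu)$, which is $O(|T|+|f|)$ by
\eqref{eq:theta}. Hence $\int|Z_\varphi|^2\mu^{-2}d\varphi\le C\cD$. If $\nu_0$
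is any value of $\nu$ on the circle, we conclude that
\[
\oint\frac{d\im Z}\nu=\oint\left(\frac1\nu-\frac1{\nu_0}\right)d\im Z=O(\cD).
\]
Therefore $\cA=k\lambda+O(\cD)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
By Lemma~\ref{lm:scale}(b), we may assume $\log(b/a)>2$. For a suitable $C_1$,
the two lemmas show that $\cA_1=\cA+C_1e^{2\sigma t}$ satisfies
\[
\cA_1'\ge c\,\cD>0,\qquad\dist(\cA_1,\lambda\mathbb Z)\le C\cA_1'.
\]
The integral of $|\cA_1|$ over any unit interval is bounded, by
Lemma~\ref{lm:scale}. So there are $t_0\in(\log a,\log a+1)$ and
$t_1\in(\log b-1,\log b)$ at which $|\cA_1|\le C$. Consequently,
\[
\int_{t_0}^{t_1}\sqrt\cD\,dt\le C\int_{t_0}^{t_1}
\frac{\cA_1'\,dt}{\sqrt{\dist(\cA_1,\lambda\mathbb Z)}}
=C\int_{\cA_1(t_0)}^{\cA_1(t_1)}\frac{ds}{\sqrt{\dist(s,\lambda\mathbb Z)}}\le C.
\]
Finally, $|\frac d{dt}\int\log\mu\,d\varphi|\le\int|T|\mu^{-1}d\varphi\le
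C\sqrt\cD$, and Lemma~\ref{lm:scale}(b) concludes the proof.
\end{proof}

\section{Bounded controls}\label{sec:bounded}

It remains to remove hypothesis \eqref{eq:good}. In the normalized situation,
suppose that
\begin{equation}\label{eq:large}
0<r_0<r_1\le10^{-3},\qquad\mu\ge M\quad\text{on }\{r_0/10\le|z|\le10r_1\},
\end{equation}
where $M$ is large. Until $M$ is fixed, in the proof of
Proposition~\ref{prop:large}, constants are independent of $M$.

We first correct $G$ to a holomorphic function. Cut $f$ off outside $D_{1/2}$,
take its Cauchy transform, and subtract the first order Taylor polynomial at $0$.
As $f(0)=0$, the result $R$ satisfies $R_{\bar z}=f$, $R(0)=0$ and
$|\nabla R|\le C|z|^\sigma$ in $D_{1/2}$. By \eqref{eq:G},
\[
H=G-\frac{2R}z
\]
is holomorphic in $\cP\cap D_{1/2}$. Let $h_1=H/(T+2\mu)$ and $E_1=T/H$. Since
$|T+2\mu|^2-|T|^2=4\mu\re F'\ge-4\mu$, we have, in the annulus \eqref{eq:large},
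\begin{equation}\label{eq:h1}
|h_1-h|\le\frac CM,\qquad|E_1|\le\frac{1+C/M}{|h_1|}.
\end{equation}
Fix $\delta\in(0,\frac12)$ with $\alpha(1+3\delta)<1$, and let $\tau=\delta/20$.
For large $M$, \eqref{eq:h1} and $|h-\omega|\le3|g-\omega|$ give
\begin{equation}\label{eq:near}
|h-\omega|,\ |h_1-\omega|\le\tfrac12\quad\text{and}\quad|E_1|\le1+\delta
\qquad\text{on }\cP\cap\{|g-\omega|\le2\tau\}.
\end{equation}
By Lemma~\ref{lm:scale}(a),
\begin{equation}\label{eq:holder}
|g-\omega|\le C\left(\dist(z,\Lambda)/|z|\right)^{1-2/q_0},
\end{equation}
so \eqref{eq:near} applies within distance $c|z|$ of $\Lambda$. To count the zeros
of $H$ we use
\[
\tilde h=h+\min\{1,|g-\omega|/\tau\}\,(h_1-h)\ \text{ in }\cP,\qquad
\tilde h=\omega\ \text{ on }\Lambda.
\]
This function is continuous. By \eqref{eq:near}, its zeros are those of $H$, and
$\tilde h=h_1$ near them. Its index at an isolated zero is thus the multiplicity
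of that zero of $H$.

\begin{lemma}\label{lm:zeros}
Let $r\in[r_0,r_1]$ be a contact radius.
\begin{enumerate}[(a)]
\item Each of the intervals $(r/2,r)$ and $(r,2r)$ contains the radius of a circle
on which $\tilde h\neq0$ and the winding number of $\tilde h$ is at most $C$ in
absolute value.
\item If $H$ has no zero in $\{r/4<|z|<4r\}$, then $|h_1|\ge c$ in
$\cP\cap\{r/2\le|z|\le2r\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale as in Lemma~\ref{lm:scale}, and let $Q=\{1/4<|z|<4\}$. The rescaled
functions $g$ are bounded and equicontinuous on $Q$. At a fixed distance from
$\Lambda$, Cauchy's estimates for $\hat F$ show the same for $(T+2\mu)/\mu_1$ and
$H/\mu_1$. Near $\Lambda$ we have $|\tilde h-\omega|\le C|g-\omega|$ and
\eqref{eq:holder}. So the functions $\tilde h$ are bounded and equicontinuous on
$Q$.

Take any sequence of such configurations. Along a subsequence, $g$ and $\tilde h$
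converge uniformly, to $g_\infty$ and $\tilde h_\infty$. On the open set
$Q'=\{|g_\infty-\omega|>\tau\}$, the limit $\tilde h_\infty$ is a holomorphic
function divided by a continuous function without zeros. Where
$|g_\infty-\omega|<2\tau$, we have $|\tilde h_\infty|\ge\frac12$. Since the unit
circle contains a contact point, $Q'\ne Q$. Hence every component of $Q'$ has a
boundary point in $Q$, and $\tilde h_\infty$ does not vanish identically on it.
The zeros of $\tilde h_\infty$ are therefore isolated in $Q$.

It follows, by contradiction, that each interval in (a) contains the radius of a
circle on which $|\tilde h|\ge c$. Equicontinuity bounds the winding number there.
Under the hypothesis of (b), Hurwitz's theorem shows that $\tilde h_\infty$ has no
zeros. This and \eqref{eq:near} give (b).
\end{proof}

\begin{prop}\label{prop:large}
There is $M=M(\alpha,\sigma)$ such that \eqref{eq:large} implies
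$\bar\mu(r_0)\simeq\bar\mu(r_1)$.
\end{prop}

\begin{proof}
By Lemma~\ref{lm:scale}(c), we may assume that $r_0$ and $r_1$ are contact radii.
Then each component of $\cP$ in the open annulus \eqref{eq:large} has a boundary
point in $\Lambda$ within that annulus. By \eqref{eq:near}, the zeros of $H$ are
isolated. Lemma~\ref{lm:zeros}(a), used at $r_0$ and $r_1$, and the argument
principle for $\tilde h$ show that $H$ has at most $C$ zeros in
$\{r_0\le|z|\le r_1\}$. It is therefore enough to prove
$\bar\mu(a)\simeq\bar\mu(b)$ when $r_0\le a<b\le r_1$ and $H$ has no zero in
$\{a<|z|<b\}$.

Let $s_1$ be the first contact radius in $[a,b]$, and let $s_{i+1}$ be the first
one in $[8s_i,b]$. Let $s_1,\dots,s_\ell$ be the resulting list, which we may
assume is not empty. By Lemma~\ref{lm:scale}(b) and (c), the values of $\bar\mu$
at two consecutive members of $a,s_1,\dots,s_\ell,b$ are comparable. So we may
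assume that $\ell$ is large, and it suffices to compare $\bar\mu(s_k)$ with
$\bar\mu(s_{\ell-k})$ for some fixed $k$.

We claim that
\begin{equation}\label{eq:lower}
|h_1|\ge c\qquad\text{in }\cP\cap\{s_2\le|z|\le s_{\ell-1}\}.
\end{equation}
Within a factor $2$ of a contact radius in $[s_2,s_{\ell-1}]$, this is
Lemma~\ref{lm:zeros}(b). Any other point lies in an annulus
$\{2r\le|z|\le r'/2\}$, where $r<r'$ are consecutive contact radii. On this
annulus $|T+2\mu|\simeq\mu\simeq\bar\mu(r)$, by Lemma~\ref{lm:scale} and Cauchy's
estimate. The minimum principle for $H$ then proves \eqref{eq:lower}.

By \eqref{eq:h1} and \eqref{eq:lower}, $E_1$ is holomorphic and $|E_1|\le C$ on the
set in \eqref{eq:lower}. Let $w=(|E_1|-1-\delta)^+$, extended by zero to $\Lambda$.
By \eqref{eq:near} and \eqref{eq:holder}, $w$ vanishes on the disc $D_{c|z|}(z)$ for
each contact point $z$. In particular, $w$ is subharmonic in
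$\{s_2<|z|<s_{\ell-1}\}$. Let $w_i$ be its maximum on $|z|=s_i$. The maximum
principle, and the weak Harnack inequality in $\{s_i/2<|z|<2s_i\}$, give
\[
w_i\le(1-c)\max\{w_{i-1},w_{i+1}\},\qquad3\le i\le\ell-2.
\]
Since $w_i\le C$, there is a fixed $k$ such that $w_i\le\delta$ for
$k\le i\le\ell-k$. Hence $|E_1|\le1+2\delta$ in
$\cP\cap\{s_k\le|z|\le s_{\ell-k}\}$.

Now $E=E_1h_1/h$. By \eqref{eq:h1} and \eqref{eq:lower}, we can fix $M$ so large
that $|h|\ge c/2$ and $|E|\le1+3\delta$ on this set. Thus \eqref{eq:good} holds,
and Proposition~\ref{prop:mono} gives $\bar\mu(s_k)\simeq\bar\mu(s_{\ell-k})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the normalized situation $\bar\mu(10^{-3})\le10^3$. By Lemma~\ref{lm:scale}(b),
there is $M'>10^3$ such that $\bar\mu(r)\ge M'$ forces $\mu\ge M$ on
$\{r/10\le|z|\le10r\}$. Suppose that $\bar\mu(r_0)>M'$ for some $r_0<10^{-3}$, and
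let $r_1$ be the first larger radius at which $\bar\mu=M'$.
Proposition~\ref{prop:large} gives $\bar\mu(r_0)\le CM'$. So $\bar\mu\le C$ on
$(0,10^{-3}]$.

We return to the original variables and apply Lemma~\ref{lm:scale}(a). For every
$z_0\in\Lambda\cap D_{1/2}$ and every $r\le c$,
\[
\int_{D_r(z_0)}|\re F_z|\,dx\le Cr^2,\qquad\sup_{D_r(z_0)}p\le Cr^2.
\]
The first estimate bounds $\re F_z$ a.e.\ on $\Lambda\cap D_{1/4}$, and so bounds
$\theta$. Let $z\in\cP\cap D_{1/4}$ be at a small distance $d$ from $\Lambda$. Since
$\re F_z$ is harmonic in $D_d(z)$, the same estimate bounds it on $D_{d/2}(z)$. The
second estimate, \eqref{eq:split} and the Schauder estimate then give
$|D^2p(z)|\le C$. At points far from $\Lambda$, interior estimates apply directly.
As $D^2p=0$ a.e.\ on $\Lambda$, the proof is complete.
\end{proof}

\begin{thm}\label{thm:local}
Let \eqref{eq:local} hold in $O\subset\R^2$, with $0\le\alpha<1$.
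\begin{enumerate}[(i)]
\item If $f\in C^{0,\sigma}_{\rm loc}$, $0<\sigma<1$, then
$\theta\in L^\infty_{\rm loc}$ and $p\in C^{1,1}_{\rm loc}$.
\item If $f\in L^q_{\rm loc}$, $2<q<\infty$, then $\theta\in L^q_{\rm loc}$ and
$v,p\in W^{2,q}_{\rm loc}$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) follows from Lemma~\ref{lm:h2} and Theorem~\ref{thm:main}. For (ii), let
$m=\re F_z$. We claim that there is $C_0$ such that, for every $\delta_0>0$, the
hypothesis of Lemma~\ref{lm:real} holds with $k=C(\delta_0)f$. Then
$m\in L^q_{\rm loc}$, and (ii) follows from \eqref{eq:split}.

By scaling, let $D=D_1$ and $[m]_{D_4}=1$. If $[f]_{D_4}$ is not small, we take
$m_1=0$. If $\Lambda$ misses $D_3$, then $m$ is harmonic there and we take $m_2=0$.
It remains to consider a sequence of solutions $(F_j,p_j,\theta_j)$ of \eqref{eq:M},
with $f_j\to0$ in $L^2(D_4)$ and with contact points in $D_3$. We must show that a
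subsequence of $\re(F_j)_z$ converges in $L^2(D_2)$ to a function bounded by $C_0$.

By \eqref{eq:split}, $\theta_j$ is bounded in $L^2$. By Korn's inequality, $F_j$ is
bounded in $H^1(D_4)$ after subtracting maps $isz+c$, $s\in\R$. By Harnack's
inequality, $p_j$ is bounded in $H^2_{\rm loc}(D_4)$. A weak limit $(F,p,\theta)$
solves \eqref{eq:M} with $f=0$, so $|\re F_z|\le C_0$ in $D_2$ by
Theorem~\ref{thm:main}. Let $\eta\in C_c^\infty(D_4)$. Since
$\theta_j\Delta p_j=0=\theta\Delta p$, weak convergence gives
$\int\eta^2(\theta_j-\theta)\Delta(p_j-p)\to0$. Hence, by \eqref{eq:M},
\begin{align*}
\|\eta(\theta_j-\theta)\|_2^2
&=\int\eta^2(\theta_j-\theta)\re(F_j-F)_z\,dx+o(1)\\
&\le\alpha\|\eta(\theta_j-\theta)\|_2^2+o(1).
\end{align*}
Here we used that $\|\eta(F_j-F)_z\|_2=\alpha\|\eta(\theta_j-\theta)\|_2+o(1)$, by the
isometry of \S\ref{sec:qc}. As $\alpha<1$, both norms tend to zero.
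\end{proof}

\begin{thm}[Regularity of the optimal control]\label{thm:control}
Let $\Omega\subset\R^2$ be a bounded domain and let $f\in L^2(\Omega)$. Let $A_0$ and
$B^\sharp$ be any constant elliptic matrices, with $B^\sharp$ symmetric. Let $\theta^*$
minimize \eqref{eq:limit} over $\overline U$, with state $u^*$ and adjoint state $p^*$.
\begin{enumerate}[(i)]
\item If $f\in C^{0,\sigma}_{\rm loc}(\Omega)$, $0<\sigma<1$, then
$\theta^*\in L^\infty_{\rm loc}(\Omega)$ and $p^*\in C^{1,1}_{\rm loc}(\Omega)$.
\item If $f\in L^q_{\rm loc}(\Omega)$, $2<q<\infty$, then
$\theta^*\in L^q_{\rm loc}(\Omega)$ and $u^*,p^*\in W^{2,q}_{\rm loc}(\Omega)$.
\end{enumerate}
\end{thm}

\begin{proof}
Only the symmetric part of $A_0$ enters \eqref{eq:opt}. After a linear change of
variables and multiplication of $p^*$ by a positive constant, we may assume that this
part is $I$ and that $B^\sharp=B_\alpha$, with $0\le\alpha<1$. Let
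$u_f\in H^1_0(\Omega)$ solve $-\Delta u_f=f$. Then $v=u^*-u_f$ and $p^*$ satisfy
\eqref{eq:local} with datum $\dv(B_\alpha\nabla u_f)$, which has the same local
regularity as $f$. The last condition in \eqref{eq:local} holds because
$|\eta p^*|\le Cp^*$. We conclude by Theorem~\ref{thm:local}.
\end{proof}

\begin{rmrk}
The conclusion of (i) cannot be improved to continuity of $\theta^*$ or of $D^2p^*$,
even for smooth $f$. Indeed, when $A_0=B^\sharp=I$ one has $\theta^*=-f1_\Lambda$.
\end{rmrk}

\section{Equilibrium measures}\label{sec:meas}

For a continuous confinement $V$ and a compactly supported probability measure $\rho$
on $\R^2$, let
\[
I_\alpha(\rho)=\frac12\iint W_\alpha(x-y)\,d\rho(x)\,d\rho(y)+\int V\,d\rho.
\]
For $|\alpha|\le1$ there is a unique minimizer, provided that $V$ grows fast enough at
infinity (cf.\ \cite{Mora}).

\begin{thm}\label{thm:measure}
Let $|\alpha|<1$, and let $\rho$ minimize $I_\alpha$ among compactly supported
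probability measures.
\begin{enumerate}[(i)]
\item If $V\in C^{2,\sigma}_{\rm loc}(\R^2)$, $0<\sigma<1$, then $\rho$ has a bounded
density and $W_\alpha*\rho\in C^{1,1}_{\rm loc}(\R^2)$.
\item If $V\in W^{2,q}_{\rm loc}(\R^2)$, $2<q<\infty$, then $\rho$ has a density in
$L^q(\R^2)$.
\end{enumerate}
\end{thm}

\begin{proof}
Exchanging $x_1$ and $x_2$, we may take $\alpha\ge0$. By the Euler--Lagrange conditions
\cite{Mora}, there is a constant $c$ such that $p=W_\alpha*\rho+V-c$ is non-negative
quasi-everywhere and vanishes $\rho$-a.e. Since $\rho$ has finite logarithmic energy,
$v=W_0*\rho$ is in $H^1_{\rm loc}$ and is quasi-continuous. We have
$-\Delta v=2\pi\rho$. The identity $\Delta W_\alpha=\dv(B_\alpha\nabla W_0)$ gives
\[
\Delta p=\dv(B_\alpha\nabla v)+\Delta V,
\]
so $p\in H^1_{\rm loc}$. As $\rho$ has no atoms, $p-v$ is continuous. Hence $p$ is
quasi-continuous, and $\langle\rho,\eta p\rangle=\int\eta p\,d\rho=0$ for every test
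function $\eta$. Thus \eqref{eq:local} holds with $\theta=2\pi\rho$ and $f=\Delta V$,
and Theorem~\ref{thm:local} applies.
\end{proof}

\begin{rmrk}
The range of $\alpha$ is sharp. For $|\alpha|\ge1$ and $V=|x|^2/2$, the minimizer is
the semicircle law on a segment \cite{MRS,CMMRSV}.
\end{rmrk}

\section*{Conclusion}

For non-negative controls in a periodic medium, the limit optimal control is square
integrable on $C^3$ domains in every dimension. In the plane it has the interior
$L^q$ and $L^\infty$ bounds of the classical obstacle problem, whatever the anisotropy.

The planar argument uses constant homogenized coefficients and gives no information at
$\partial\Omega$. Boundedness for variable coefficients, boundedness in three
dimensions, and the regularity of the free boundary are not settled here.

\begin{thebibliography}{99}\small

\bibitem{AN} G.~Alessandrini and V.~Nesi, Beltrami operators, non-symmetric elliptic
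equations and quantitative Jacobian bounds, \emph{Ann. Acad. Sci. Fenn. Math.} 34 (2009).

\bibitem{AIM} K.~Astala, T.~Iwaniec and G.~Martin, \emph{Elliptic Partial Differential
Equations and Quasiconformal Mappings in the Plane}, Princeton University Press, 2009.

\bibitem{BS} H.~Brezis and G.~Stampacchia, Sur la r\'egularit\'e de la solution
d'in\'equations elliptiques, \emph{Bull. Soc. Math. France} 96 (1968).

\bibitem{BX} T.~Bullion-Gauthier and K.~Xiao, $L^2$-regularity of minimizers of
anisotropic interaction functionals, arXiv:2609.19181.

\bibitem{CP} L.~A.~Caffarelli and I.~Peral, On $W^{1,p}$ estimates for elliptic
equations in divergence form, \emph{Comm. Pure Appl. Math.} 51 (1998).

\bibitem{CMMRSV} J.~A.~Carrillo, J.~Mateu, M.~G.~Mora, L.~Rondi, L.~Scardia and
J.~Verdera, The ellipse law: Kirchhoff meets dislocations, \emph{Comm. Math. Phys.}
373 (2020).

\bibitem{CS} J.~A.~Carrillo and R.~Shu, Global minimizers of a large class of
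anisotropic attractive-repulsive interaction energies in 2D, arXiv:2202.09237.

\bibitem{Frehse} J.~Frehse, On the regularity of the solution of a second order
variational inequality, \emph{Boll. Un. Mat. Ital.} (4) 6 (1972).

\bibitem{IKO} T.~Iwaniec, L.~V.~Kovalev and J.~Onninen, On injectivity of quasiregular
mappings, \emph{Proc. Amer. Math. Soc.} 137 (2009).

\bibitem{KM} S.~Kesavan and T.~Muthukumar, Low-cost control problems on perforated and
non-perforated domains, \emph{Proc. Indian Acad. Sci. Math. Sci.} 118 (2008).

\bibitem{KS1} S.~Kesavan and J.~Saint Jean Paulin, Homogenization of an optimal control
problem, \emph{SIAM J. Control Optim.} 35 (1997).

\bibitem{KS2} S.~Kesavan and J.~Saint Jean Paulin, Low cost control problems, in
\emph{Trends in Industrial and Applied Mathematics}, Kluwer, 2002.

\bibitem{KV} S.~Kesavan and M.~Vanninathan, L'homog\'en\'eisation d'un probl\`eme de
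contr\^ole optimal, \emph{C. R. Acad. Sci. Paris S\'er. A} 285 (1977).

\bibitem{Lions} J.-L.~Lions, Remarks on ``cheap control'', in \emph{Topics in Numerical
Analysis}, Academic Press, 1973.

\bibitem{MM} R.~Mahadevan and T.~Muthukumar, Homogenization of some low-cost control
problems, arXiv:0910.2761.

\bibitem{MS} D.~McDuff and D.~Salamon, \emph{$J$-holomorphic Curves and Symplectic
Topology}, American Mathematical Society, 2004.

\bibitem{Mora} M.~G.~Mora, Nonlocal anisotropic interactions of Coulomb type,
arXiv:2305.14474.

\bibitem{MRS} M.~G.~Mora, L.~Rondi and L.~Scardia, The equilibrium measure for a
nonlocal dislocation energy, \emph{Comm. Pure Appl. Math.} 72 (2019).

\bibitem{MN} T.~Muthukumar and A.~K.~Nandakumaran, Homogenization of low-cost control
problems on perforated domains, \emph{J. Math. Anal. Appl.} 351 (2009).

\bibitem{Sakai} M.~Sakai, Regularity of a boundary having a Schwarz function,
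\emph{Acta Math.} 166 (1991).

\bibitem{Shen} Z.~Shen, \emph{Periodic Homogenization of Elliptic Systems},
Birkh\"auser, 2018.

\bibitem{Suslina} T.~A.~Suslina, Homogenization of the Dirichlet problem for elliptic
systems: $L_2$-operator error estimates, \emph{Mathematika} 59 (2013).

\bibitem{Weiss} G.~S.~Weiss, A homogeneity improvement approach to the obstacle
problem, \emph{Invent. Math.} 138 (1999).

\end{thebibliography}
\end{document}
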